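# THE CRITICAL GRID EXPONENT FOR THE REINFORCED-URN ESTIMATOR OF A BIVARIATE SURVIVAL FUNCTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Bayesian estimator of Bulla, Muliere and Walker writes two discrete lifetimes as $A+B$ and $A+C$, and gives the three components independent beta-Stacy priors. We apply it to $n$ pairs of bounded continuous lifetimes recorded on a grid of $N$ points per axis, with urn parameters comparable to those of a discretized positive density, and show that the critical exponent for consistency is $3/2$. If $N\to\infty$ and $N\le n^{3/2}/(\log n)^3$, the posterior is consistent at every law of the model that has a bounded density. This remains true under independent censoring, within the observable region. If $N$ grows like $n^\gamma$ with $\gamma>3/2$, the data are uncensored, and their density is bounded and satisfies a weak Hölder condition, then every limit point of the predictive law has covariance above a positive constant. In particular the estimator is inconsistent for independent lifetimes of this kind. The proof determines the least number of distinct latent values that can reproduce such a sample: it is $n(2\gamma-3)/(\gamma-1)+O(n/\log n)$.

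*Key words and phrases:* Bayesian nonparametrics, beta-Stacy process, bivariate survival function, phase transition, posterior consistency, rounding.

## 1. Introduction

Estimators of a bivariate survival function often behave well on discrete data and badly on continuous data. The nonparametric maximum likelihood estimator is the classical case, and van der Laan (1996) repaired it by grouping the data on a shrinking grid. Other frequentist solutions run from Dabrowska (1988) to Ertefaie, Li and van der Laan (2026). On the Bayesian side, Pruitt (1988) found that a bivariate Dirichlet process can be inconsistent under censoring. Ghosh, Hjort, Messan and Ramamoorthi (2006) responded with a method that discards part of the likelihood.

Bulla, Muliere and Walker (2007), henceforth BMW, proposed a fully Bayesian alternative. They set $X=A+B$ and $Y=A+C$, and draw $A$, $B$ and $C$ from three independent reinforced urns. The estimator is always a proper survival function, and it has been used to value joint annuities (Souto Arias and Cirillo (2021)). BMW prove consistency for uncensored data on a fixed lattice, and regard discreteness as a mild restriction.

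Lifetimes, however, are continuous, and the lattice is only the unit in which they are recorded. That unit must shrink if the survival function is to be recovered. The question is how fast it may shrink. With $N$ grid points the model has about $3N$ parameters, which suggests that $N$ should be small compared with $n$.

We show that the dividing line is $N\approx n^{3/2}$. We consider bounded lifetimes and priors satisfying condition (P) of Section 2.

* If $N\to\infty$ and $N\le n^{3/2}/(\log n)^3$, the posterior is consistent at every law of the model with a bounded density. Independent censoring is allowed, at points that can be observed (Theorem 2).
* If $N$ grows polynomially with exponent above $3/2$, and the uncensored data have a density satisfying the regularity condition (R), the estimator reports a positive dependence whether or not there is one. It is then inconsistent for independent lifetimes, under every prior satisfying (P) (Theorem 3).

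To our knowledge, neither the consistency nor the failure of this posterior on refining grids has been established before. It is known that Dirichlet priors can misbehave on data without ties; see Diaconis and Freedman (1986) and Linero (2026). The present transition does not occur where ties disappear from the data. It concerns ties among the unobserved components. Three sets of $k$ values generate at most $k^3$ pairs, so about $N^{2/3}$ values are needed to fill the grid. When this number is well below $n$, the prior cost of the values is negligible. When it is well above $n$, it is not, and the posterior is governed by a random covering problem. Solving that problem precisely enough (Theorem 1) is the main part of the work.

Section 2 collects facts about the urns. Section 3 defines the process on a grid and studies its marginal likelihood and latent values. Section 4 gives the results on estimation, and Section 5 illustrates them. Theorem 1 is proved in Appendix A, and the other results in Appendix B.

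## 2. Preliminaries

A generalized Pólya urn with positive parameters $(\alpha_v,\beta_v)$, $v\in\mathbb N_0$, generates an exchangeable sequence. Its de Finetti measure is the discrete beta-Stacy process (Walker and Muliere (1997)):
$$F\{v\}=V_v\prod_{u<v}(1-V_u),\qquad V_v\sim \mathrm{Beta}(\alpha_v,\beta_v)\ \text{independent}.$$
As usual we require $\prod_v\beta_v/(\alpha_v+\beta_v)=0$, so that $F$ is a probability.

For a sample $\mathbf t=(t_1,\dots,t_n)$, let $n_v$ count the entries equal to $v$ and $r_v$ those larger than $v$. Given $\mathbf t$, the $V_v$ are independent $\mathrm{Beta}(\alpha_v+n_v,\beta_v+r_v)$. With $(a)_r$ denoting the rising factorial,
$$P(\mathbf t)=\prod_v\frac{(\alpha_v)_{n_v}(\beta_v)_{r_v}}{(\alpha_v+\beta_v)_{n_v+r_v}}.\tag{2.1}$$

The integer $v$ will stand for the time $v/N$. The parameters may depend on $N$, subject to the following condition.

**(P)** For a constant $c\ge1$ and all $0\le v<N$,
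$$c^{-1}\le N\alpha_v\le c,\qquad c^{-1}\le\beta_v\le c .$$

Consider the usual centering $\alpha_v=c_vG[v/N,(v+1)/N)$, $\beta_v=c_vG[(v+1)/N,\infty)$. It satisfies (P) if the strengths of belief $c_v$, and the density of $G$ on $[0,1]$, are bounded away from zero and infinity, and $G(1,\infty)>0$. Constant $c_v$ gives the Dirichlet process.

**Lemma 1.** *Under (P), uniformly in $N$, $n\geq 2$ and $\mathbf t\in\{0,\dots,N-1\}^n$,*
$$P(\mathbf t)=\frac{n^{O(1)}}{n!}\prod_{v:\,n_v>0}\alpha_v\,(n_v-1)!,\tag{2.2}$$
$$E\big[\{F(v,\infty)-r_v/n\}^2\mid\mathbf t\big]=O(1/n),\qquad 0\le v<N.\tag{2.3}$$

Here $n^{O(1)}$ denotes a factor whose logarithm is $O(\log n)$ in absolute value.

## 3. The Bivariate Reinforced Process on a Grid

### 3.1. Definition

Write $\xi=(\xi_1,\xi_2,\xi_3)$ for $(A,B,C)$, call the index $j$ of $\xi_j$ its *colour*, and put
$$T\xi=(\xi_1+\xi_2,\ \xi_1+\xi_3).$$
Under the BMW prior $\Pi$, the laws $F_1,F_2,F_3$ are independent beta-Stacy processes. Given these, the observations are independent with law $P_F$, the image of $F_1\otimes F_2\otimes F_3$ under $T$. We assume throughout that all three urns satisfy (P).

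The true lifetimes $(X_i,Y_i)$, $i\ge1$, are independent pairs with law $P_0$, which has a bounded density $f_0$ vanishing outside the unit square. They are recorded as
$$Z_i=(\lfloor NX_i\rfloor,\lfloor NY_i\rfloor),\qquad N=N_n .$$
Let $P_0^N$ be the law of $Z_i$, and $m_n$ the prior predictive probability of $(Z_1,\dots,Z_n)$. We call $P_0$ *additive* if it is the law of $(A+B,A+C)$ for independent nonnegative $A,B,C$. The components need not have densities; independent lifetimes correspond to $A=0$.

### 3.2. The marginal likelihood on coarse grids

The next result takes the place of the Kullback–Leibler support condition of Schwartz (1965).

**Proposition 1.** *Let $P_0$ be additive, $N\to\infty$ and $N\le n^{3/2}/(\log n)^3$. For every $\varepsilon>0$, with probability tending to one,*
$$m_n\ge e^{-\varepsilon n}\prod_{i=1}^nP_0^N(Z_i).$$

### 3.3. The latent values on fine grids

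For finer grids we use two further conditions. We may use the same constant $c$ as in (P).

**(R)** $f_0\le c$ and, for some $\theta\in(0,1]$ and all $\delta>0$,
$$\int\Big\{f_0(z)-\inf_{\|z'-z\|_\infty\le\delta}f_0(z')\Big\}\,dz\le c\,\delta^\theta .$$

**(F)** The exponent $\gamma_n=\log N/\log n$ stays in a fixed interval $[\gamma_1,\gamma_2]\subset(3/2,\infty)$.

Condition (R) holds whenever $f_0$ is Hölder continuous on the unit square, and it allows jumps along the boundary.

An *allocation* is a sequence $\boldsymbol\xi$ of $n$ triples in $\mathbb N_0^3$ whose images under $T$ are $Z_1,\dots,Z_n$. Let $k(\boldsymbol\xi)$ be the number of distinct values that it uses, counted separately for each colour and then added. Let $K_n$ be the minimum of $k(\boldsymbol\xi)$ over all allocations.

**Theorem 1.** *Under (R) and (F), almost surely for all large $n$,*
$$\Big|K_n-\frac{2\gamma_n-3}{\gamma_n-1}\,n\Big|\le c'\,\frac n{\log n},$$
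*where $c'$ depends only on $c,\theta,\gamma_1,\gamma_2$.*

The size of the error is essential. By (2.2), each distinct value costs a factor of order $1/N$. An error $O(n/\log n)$ in $K_n$ therefore changes a prior probability by $e^{O(n)}$, which is the scale on which different latent distributions compete.

Let $\hat F_j$ be the empirical law of the $n$ values of colour $j$ in an allocation, divided by $N$.

**Proposition 2.** *Assume (R) and (F). For each $w\in(0,1)$ there is $\eta(w)>0$, depending only on $w,c,\theta,\gamma_1,\gamma_2$, such that almost surely*
$$\Pi\big[\hat F_j(I)>w\text{ for some }j\text{ and some open interval }I\text{ of length }\eta(w)\ \big|\ Z_1,\dots,Z_n\big]\to0 .$$

Thus, on a fine grid, the posterior cannot learn that a component is concentrated.

## 4. Consistency of the Survival Function Estimator

We now read $P_F$ on the original time scale. Let $S(x,y)$ be the probability that it assigns to $(x,\infty)\times(y,\infty)$, and let $S_0$ be the true survival function. The BMW estimator $\hat S_n$ is the posterior mean of $S$, that is, the survival function of the predictive law.

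For the positive result we allow censoring times $(U_i,U_i')\in[0,\infty]^2$. These pairs are independent and identically distributed, independent of the lifetimes, and rounded to the same grid. For each coordinate we observe the minimum of the two rounded times, and whether the lifetime is at most the censoring time.

**Theorem 2.** *Assume (P). Let $P_0$ be additive with a bounded density on the unit square, and let $N\to\infty$ with $N\le n^{3/2}/(\log n)^3$. If $P(U>x,U'>y)>0$, then for every $\varepsilon>0$*
$$\Pi\big[\,|S(x,y)-S_0(x,y)|>\varepsilon\mid\text{data}\big]\to0$$
*in probability. Hence $\hat S_n(x,y)\to S_0(x,y)$ in probability.*

Without censoring the same holds in the supremum norm, because survival functions are monotone and $S_0$ is continuous.

**Theorem 3.** *Assume (P), (R) and (F), and let there be no censoring.*

(i) *Suppose that $P_0$ is additive and that, for some $w\in(0,1)$, one of its components gives mass greater than $w$ to an open interval of length $\eta(w)$. This holds in particular if a component has an atom. Then, for some $\varepsilon>0$,*
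$$\Pi\big[\,\|S-S_0\|_\infty\le\varepsilon\mid Z_1,\dots,Z_n\big]\to0\quad\text{almost surely.}$$

(ii) *Almost surely, every weak limit point of the predictive laws has covariance at least $c_0=\eta(1/2)^2/8$. Consequently, if $\mathrm{Cov}(X,Y)<c_0$, then $\liminf_n\|\hat S_n-S_0\|_\infty>0$ almost surely.*

The two theorems give a dichotomy for a fixed truth and a fixed prior specification.

**Corollary 1.** *Let $X$ and $Y$ be independent with Hölder continuous densities on $[0,1]$. Let the data be uncensored and $N=\lceil n^\gamma\rceil$. For every prior satisfying (P), both the posterior and $\hat S_n$ are consistent if $0<\gamma<3/2$, and both are inconsistent if $\gamma>3/2$.*

**Remark 1.** The failure has a simple remedy, which is to round the data more coarsely. Three questions are not settled here: the boundary case $N=n^{3/2+o(1)}$ beyond the range of Theorem 2, grids finer than every power of $n$, and consistency on fine grids at laws not covered by Theorem 3.

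## 5. An Example

Let $X$ and $Y$ be independent and uniform on $(0,1)$. Give each component a Dirichlet prior of unit mass, centered on the discretized standard exponential law. The model is correctly specified, with $A=0$. Table 1 records what the theorems give; its zeros come from the construction in the proof of Proposition 1.

Table 1. Independent uniform lifetimes recorded with $N=\lceil n^\gamma\rceil$.

| $\gamma$ | $1$ | $1.4$ | $1.75$ | $2$ | $3$ |
|---|---|---|---|---|---|
| Limit of $K_n/n$ | $0$ | $0$ | $2/3$ | $1$ | $3/2$ |
| $\hat S_n$ consistent | yes | yes | no | no | no |

The failure is not confined to independence. Fix densities $f_B,f_C$ that are Lipschitz on the real line and vanish outside $[0,1/2]$, and let $A$ have any law on $[0,1/2]$. Then
$$f_0(x,y)=E\,f_B(x-A)f_C(y-A)$$
satisfies (R), with constants that do not depend on the law of $A$.

For $\gamma<3/2$, the posterior is consistent for all these laws. For $\gamma>3/2$, it is inconsistent for a weakly open and dense set of them. Indeed, the hypothesis of Theorem 3(i) defines an open set, and that set contains every law with an atom. Being open and nonempty, it also contains laws with smooth densities.

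## Appendix A. The Number of Latent Values

The difficulty is the upper bound on $K_n$. We replace the observations, about $\log n$ at a time, by artificial ones that share latent values, and show that each replacement changes the expected minimum by $O(1)$.

Several ingredients are familiar. The replacement scheme follows Lindeberg's method, and the overlap count resembles second moment calculations for planted subgraphs. The spacing rule is a Sturmian sequence (Morse and Hedlund (1940)). The final decomposition uses discrete box splines (de Boor, Höllig and Riemenschneider (1993)).

### A.1. Adding points to a Poisson configuration

A configuration is a finite multiset, and $\mathrm{Po}(\lambda)$ denotes a Poisson configuration with intensity $\lambda$. Let $\lambda$ be strictly positive on a finite set $\mathcal X$, with total mass $|\lambda|$, and let $\omega\sim\mathrm{Po}(\lambda)$. For a function $H$ of configurations put
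$$\nabla_xH(\omega)=H(\omega+x)-H(\omega),\qquad a_s(x_1,\dots,x_s)=E\,\nabla_{x_1}\cdots\nabla_{x_s}H(\omega).$$
For square integrable $H(\omega)$, the Fock space identity and the Poincaré inequality (Last and Penrose (2011), Theorems 1.1 and 1.2) state that
$$\sum_{s\ge1}\frac1{s!}\sum_{\mathbf x\in\mathcal X^s}a_s(\mathbf x)^2\lambda^{\otimes s}(\mathbf x)=\mathrm{Var}\,H(\omega)\le\sum_x\lambda(x)\,E\{\nabla_xH(\omega)\}^2.\tag{A.1}$$

Let $\Gamma=(x_i)$ be a random family of points of $\mathcal X$, independent of $\omega$, with intensity $\mu$ and $E2^{|\Gamma|}<\infty$. Let $\mathcal E$ be an event determined by $\Gamma$. Let $\mu_s(\mathbf x)$ be the expectation of $1_{\mathcal E}$ times the number of ordered $s$-tuples of distinct indices at which $\Gamma$ takes the values $\mathbf x$. Define
$$\Delta=\sum_{s\ge2}\frac1{s!}\sum_{\mathbf x\in\mathcal X^s}\frac{\mu_s(\mathbf x)^2}{\lambda^{\otimes s}(\mathbf x)} .$$

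**Lemma 2.** *If $|\nabla_xH|\le3$ for all $x$, then*
$$\Big|EH(\omega+\Gamma)-EH(\omega)-\sum_xa_1(x)\mu(x)\Big|\le3\sqrt{|\lambda|\Delta}+6E\big[|\Gamma|1_{\mathcal E^c}\big].$$

**Proof.** The value $H(\omega+\Gamma)$ is the sum, over all subfamilies of $\Gamma$, of the corresponding iterated differences of $H$ at $\omega$. Subfamilies of size zero and one give the two terms subtracted on the left. The remaining terms add up to at most $6|\Gamma|$ in absolute value, which handles $\mathcal E^c$. On $\mathcal E$ they contribute
$$\sum_{s\ge2}\frac1{s!}\sum_{\mathbf x}a_s(\mathbf x)\mu_s(\mathbf x).$$
Apply the Cauchy–Schwarz inequality and (A.1). ∎

### A.2. Chains

Fix $3/2<\gamma'<\gamma''$. In this subsection and the next, constants depend only on $\gamma',\gamma''$, and $m$ is large. Let $M$ be an integer, with
$$m^{\gamma'}\le M\le m^{\gamma''},\qquad \ell=\lceil\log m\rceil,\qquad m/(2\ell)\le b\le m .$$
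Let $\mathcal X$ be the disjoint union of the box of pairs $\{0,\dots,2M-2\}^2$ and the set of coloured values $\{1,2,3\}\times\{0,\dots,M-1\}$. Let $\lambda$ equal $b/M^2$ at each pair and $b/(3M)$ at each coloured value, so that $|\lambda|\le5b$.

For a constant $c_2$ to be chosen below, define $R$ and $\phi$ by
$$R=c_2M/b,\qquad R^\phi=b/(ec_2).$$
Then
$$\phi=\frac{\log m}{\log(M/m)}+O\Big(\frac{1+\log(m/b)}{\log m}\Big).\tag{A.2}$$
Hence, for large $m$, $\phi$ lies in an interval $[\phi_-,\phi_+]\subset(0,2)$ that can be fixed before $c_2$ is chosen.

Put $e_i=\lfloor i\phi\rfloor-\lfloor(i-1)\phi\rfloor\in\{0,1,2\}$. Any $p$ consecutive $e_i$ have a sum strictly between $p\phi-1$ and $p\phi+1$. In particular, runs of zeros and runs of twos have bounded length.

A *chain* is built from $2\ell+1$ independent values, uniform on $\{0,\dots,M-1\}$. Start with one value of a given colour, and call it current. At step $i=1,\dots,\ell$, let $j$ be the colour of the current value. Draw two new values, of colours $j+1$ and $j+2$ modulo 3. Together with the current value they form a triple, whose image under $T$ is the $i$th *pair*. Then proceed as follows.

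* If $e_i=0$, the value of colour $j+1$ becomes current.
* If $e_i=1$, the same happens, and the value of colour $j+2$ is declared an *anchor*.
* If $e_i=2$, both new values are anchors, and the current value does not change.

The *items* of the chain are its $\ell$ pairs and its $\lfloor\ell\phi\rfloor$ anchors. They form a family $\Gamma$ of at most $3\ell$ points of $\mathcal X$.

**Lemma 3.** *For a suitable $c_2$ and each starting colour, there is an event $\mathcal E$ with $P(\mathcal E^c)\le\ell^{O(1)}/M$ for which $\Delta=O(1/b)$.*

**Proof.** *Step 1: linear relations.* Call two items adjacent if they involve a common one of the $2\ell+1$ variables. This deterministic graph has bounded degree, and each anchor is adjacent only to its own pair.

Let $D$ be a set of $p$ pairs and $q$ anchors. It is described by $2p+q$ linear forms in the variables. Let $d(D)$ be $2p+q$ minus the rank of these forms. This quantity is additive over connected components.

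If $D$ is connected and $p\ge1$, it involves $2p+1$ variables. The pairs determine them up to a common shift $(t,-t,-t)$ of the three colours, and any anchor fixes the shift. Therefore
$$d(D)=(q-1)_+\qquad\text{for connected }D,\tag{A.3}$$
and this also holds for a single anchor.

List the anchors in order of creation. A *link* consists of two consecutive anchors, the pairs carrying them, and all pairs in between. A link has at most $r_0$ items, for a constant $r_0$, and each item lies in at most three links.

If $T\xi=(x,y)$, any two of $\xi_1,-\xi_2,-\xi_3$ differ by $\pm x$, $\pm y$ or $\pm(x-y)$. Adding these differences along a link $J$ gives an identity
$$\sum_{i\in J}L_i(x_i)=0,\tag{A.4}$$
where each $L_i$ is a nonzero linear form with coefficients in $\{0,\pm1\}$.

Let $\mathcal E$ be the event that every equation of the form (A.4), on any set of at most $r_0$ items, either fails for the realized chain or is an identity in the variables. There are $\ell^{O(1)}$ such equations. One that is not an identity holds with probability at most $1/M$. This gives the bound on $P(\mathcal E^c)$.

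*Step 2: reduction to connected sets.* Let $\Gamma'=(x_i')$ be an independent copy of the chain, with corresponding event $\mathcal E'$. Expanding the square in $\Delta$ gives
$$\Delta=\sum_{|D|\ge2}\ \sum_\sigma\Big(\frac{M^2}b\Big)^{p}\Big(\frac{3M}b\Big)^{q}P\big[x_i=x'_{\sigma(i)}\text{ for all }i\in D,\ \mathcal E,\ \mathcal E'\big].$$
Here $\sigma$ runs over the injections of $D$ into the items that send pairs to pairs and anchors to anchors. A linear system of rank $r$ in independent uniform variables holds with probability at most $M^{-r}$. Each term is therefore at most $(3/b)^{|D|}M^{d(D)}$.

Suppose that a term is nonzero and that $J\subset D$ is a link. Then (A.4) holds on $\sigma(J)$ for a realization in $\mathcal E'$, so it is an identity there. Different components of $\sigma(J)$ involve different variables, so each component carries a nontrivial identity of its own. By (A.3), each then contains at least two anchors. But $\sigma(J)$ has exactly two anchors, so it is connected.

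Call $\sigma$ *admissible* if it sends every link contained in $D$ to a connected set. Let $u(D)$ be the number of admissible maps on $D$, multiplied by $(3/b)^{|D|}M^{d(D)}$. Splitting $D$ into components gives
$$\Delta\le\sum_{D\text{ connected},\,|D|\ge2}u(D)+\sum_{r\ge2}\Big(\sum_{D\text{ connected}}u(D)\Big)^r.\tag{A.5}$$

A connected set with at most one anchor has $d(D)=0$. Such sets of size $s$ contribute at most $(27\ell^2/b)^s$ in total. So singletons contribute $O(\ell^2/b)$, and larger sets of this kind contribute $o(1/b)$. By (A.5), it now suffices to prove that connected sets with $q\ge2$ contribute $O(1/b)$.

*Step 3: sets with at least two anchors.* The *span* of such a set $D$ consists of all pairs from its first to its last, together with their anchors. Let $\delta$ be the number of items of the span that are missing from $D$.

Once the image of one item of a link is known, an admissible map has at most $c_1$ possibilities on that link. The constant $c_1$ depends only on $\phi_\pm$. Consecutive links share an anchor, and at most $3\delta$ links of the span fail to lie in $D$. So the links in $D$ form at most $3\delta+1$ runs of consecutive links, and they cover all but $O(1+\delta)$ items of $D$. The number of admissible maps is therefore at most $c_1^{|D|}(3\ell)^{O(1+\delta)}$.

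Take $c_2=3c_1$. By (A.3) and the definition of $\phi$,
$$c_1^{|D|}(3/b)^{|D|}M^{d(D)}=\frac{c_2}b\,e^{-p}R^{-\rho(D)},\qquad\rho(D)=p\phi+1-q.\tag{A.6}$$

A full span has $\rho>0$. It has $\rho>\phi$ if one of its end pairs carries no anchor. An interior pair with $e_i\le1$ separates the earlier pairs from the later ones, so it must belong to $D$. Thus $D$ arises from its span by deletions of two kinds:

* deleting one anchor, which raises $\rho$ by 1;
* deleting a pair with $e_i=2$ together with both its anchors, which raises $\rho$ by $2-\phi$.

Hence $\rho(D)\ge(2-\phi_+)\delta/3$.

Put $c_3=\min\{\phi_-,(2-\phi_+)/6\}$, and call $D$ *critical* if $\rho(D)<c_3$. A noncritical set has $\rho(D)\ge c_3(1+\delta)$. There are at most $\ell^2(3\ell)^\delta$ sets with a given $\delta$, and $R\ge m^{1/2}$. So the noncritical sets contribute at most
$$\frac{c_2}b\sum_{\delta\ge0}\big(\ell^{O(1)}R^{-c_3}\big)^{1+\delta}=o(1/b).$$

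*Step 4: critical sets.* A critical set is a full span whose end pairs carry anchors. It is therefore covered by a single run of links. Its image under an admissible map is connected and has the same $p$ and $q$, so the image is critical too.

Since $0<\rho<1$, a critical set with $p$ pairs has $q=\lfloor p\phi\rfloor+1$ and $\rho=\rho_p:=p\phi-\lfloor p\phi\rfloor$. The number of such sets is at most
$$\sum_{i=0}^{\ell-1}\big(\lfloor(i+p)\phi\rfloor-\lfloor i\phi\rfloor-\lfloor p\phi\rfloor\big)=\sum_{i=0}^{p-1}\big(\lfloor(i+\ell)\phi\rfloor-\lfloor i\phi\rfloor\big)-\ell\lfloor p\phi\rfloor\le\ell\rho_p+p .$$

To specify $(D,\sigma)$, choose $D$, its image, and the image of one item among at most $3p$ candidates. At most $c_1^{|D|}$ possibilities remain. By (A.6), the critical sets contribute at most
$$\frac{c_2}b\sum_{p\ge1}3p\,(\ell\rho_p+p)^2e^{-p}R^{-\rho_p}.$$
As $\ell=O(\log R)$, the quantity $(\ell\rho)^2R^{-\rho}$ is bounded uniformly in $\rho\ge0$. The last display is thus $O(1/b)$. ∎

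### A.3. Removing one box spline

Let $\omega$ be a configuration of pairs in $\mathbb N_0^2$ and coloured values in $\{1,2,3\}\times\mathbb N_0$. Define $\kappa(\omega)$ as the least number of coloured values that must be added to those in $\omega$ so that every pair of $\omega$ is the image under $T$ of available values. Thus $K_n=\kappa(Z_1,\dots,Z_n)$.

Adding a pair raises $\kappa$ by between 0 and 3, because $(x,y)=T(0,x,y)$. Adding a value lowers it by between 0 and 1.

Fix $z_0\in\mathbb N_0^2$, and let $\tau$ be the law of $z_0+T\xi$ with $\xi$ uniform on $\{0,\dots,M-1\}^3$. Note that $\tau\le M^{-2}$ pointwise.

**Lemma 4.** *Let $m^{\gamma'}\le M\le m^{\gamma''}$. Let $\Lambda$ be a finite intensity on $\mathbb N_0^2$ with $\Lambda\ge m/M^2$ on $z_0+\{0,\dots,2M-2\}^2$. Then*
$$E\kappa\{\mathrm{Po}(\Lambda+m\tau)\}\le E\kappa\{\mathrm{Po}(\Lambda)\}+m\Big(2-\frac{\log m}{\log(M/m)}\Big)+O\Big(\frac m{\log m}\Big).$$

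**Proof.** Translate the pairs of $\mathcal X$ by $z_0$, and the values of colours 2 and 3 by the respective coordinates of $z_0$. Let $\nu$ be the uniform probability on the $3M$ coloured values, and put
$$\Phi(a,k)=E\kappa\{\mathrm{Po}(\Lambda+a\tau+k\nu)\}.$$
Then $\Phi(a,k)\le\Phi(a,0)\le\Phi(a,k)+k$.

For $a\ge\ell$ and $k\ge m/\ell$, take $b=\min(k/2,m)$, the corresponding $\phi$, and $q_0=\lfloor\ell\phi\rfloor$. We claim that
$$\Phi(a,k)\le(2\ell+1-q_0)+\Phi(a-\ell,\ k+2\ell+1-q_0)+O(1).\tag{A.7}$$

The intensity $\Lambda'=\Lambda+(a-\ell)\tau+(k-q_0)\nu-\lambda$ is nonnegative. Put
$$H(\cdot)=E\kappa\{\,\cdot+\mathrm{Po}(\Lambda')\},$$
so that $|\nabla_xH|\le3$, and let $\omega\sim\mathrm{Po}(\lambda)$. Draw a chain with a uniformly chosen starting colour. Let $\Gamma$ be its items, and $\Gamma^*$ the family of all its $2\ell+1$ coloured values. Their intensities are $\ell\tau+q_0\nu$ and $(2\ell+1)\nu$.

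Apply Lemma 2 to $\Gamma$ and to $\Gamma^*$, conditionally on the starting colour, and then average over that colour. Apply it also to Poisson configurations with the same two intensities. In all four cases the error is $O(1)$. For $\Gamma$ this follows from Lemma 3. In the other three cases take $\mathcal E$ to be the sure event. The points are then independent, and
$$\Delta\le\sum_{s\ge2}\frac{\{O(\ell^2/b)\}^s}{s!}=o(1/b).$$
The linear term in Lemma 2 depends only on the intensity. Therefore
$$\Phi(a,k)=EH(\omega+\Gamma)+O(1),$$
$$\Phi(a-\ell,\ k+2\ell+1-q_0)=EH(\omega+\Gamma^*)+O(1).$$
Adding the $2\ell+1-q_0$ values of the chain that are not anchors covers all its pairs. So
$$H(\omega+\Gamma)\le2\ell+1-q_0+H(\omega+\Gamma^*),$$
which proves (A.7).

Iterate (A.7) from $(a,k)=(m,m/\ell)$ until $a<\ell$. By (A.2), each step costs at most
$$\ell\Big(2-\frac{\log m}{\log(M/m)}\Big)+O\{1+\log(m/b)\}.$$
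Each step raises $k$ by at least $(2-\phi_+)\ell$. Thus, at step $t\le m/\ell$, the number $b$ is at least a constant times $t\ell$. The errors add up to
$$O\Big(\sum_{t\le m/\ell}\Big\{1+\log\frac m{t\ell}\Big\}\Big)=O(m/\ell).$$
Finally, $\Phi(m,0)\le\Phi(m,m/\ell)+m/\ell$ at the start, and $\Phi(a,k)\le\Phi(0,0)+3\ell$ at the end. ∎

### A.4. Proof of Theorem 1

Put
$$k_n=n\,\frac{2\gamma_n-3}{\gamma_n-1}=n\,\frac{\log(N^2/n^3)}{\log(N/n)}=n\Big(2-\frac{\log n}{\log(N/n)}\Big).$$

*Lower bound.* A set of $k$ coloured values generates at most $k^3$ pairs, and $P_0^N\le c/N^2$. For $k$ of order $n$,
$$P(K_n\le k)\le\binom{3N}k\Big(\frac{ck^3}{N^2}\Big)^n\le\exp\{(k-k_n)\log(N/n)+O(n)\}.$$
This is at most $e^{-n}$ for $k=\lfloor k_n-c'n/\log n\rfloor$ and $c'$ large.

*Upper bound.* Let $g=N^2P_0^N$, extended by zero to $\mathbb Z^2$. Let $M_r=2^{\lfloor\log_2N\rfloor-r}$. For $u\in\mathbb Z^2$, let $h_{r,u}$ be $M_r^2$ times the probability function of $M_ru+T\xi$, where $\xi$ is uniform on $\{0,\dots,M_r-1\}^3$. It is supported in the box
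$$Q_{r,u}=M_ru+\{0,\dots,2M_r-2\}^2 .$$
The vector $T\xi$ is uniform modulo $M_r$, and the cube splits into eight half-size cubes. These two facts give
$$\sum_uh_{r,u}=1,\qquad h_{r,u}=\frac12\sum_{\epsilon\in\{0,1\}^3}h_{r+1,\,2u+T\epsilon}.\tag{A.8}$$
Each $u'$ equals $2u+T\epsilon$ for exactly two choices of $(u,\epsilon)$, and for these $Q_{r+1,u'}\subset Q_{r,u}$.

Let $g_{r,u}$ be the minimum of $g$ on $Q_{r,u}$, rounded down to a multiple of $2^{-r}$, and put
$$g_r=(1-2^{-r})\sum_ug_{r,u}h_{r,u}.$$
Then $g_0=0$ and $g-g_r\ge2^{-r}g$. By (R),
$$N^{-2}\sum_z\{g(z)-g_r(z)\}=O(2^{-\theta r}).\tag{A.9}$$
By (A.8) and the inclusion of boxes,
$$g_r-g_{r-1}=\sum_ua_{r,u}h_{r,u},\qquad 2^{-r}g_{r,u}\le a_{r,u}\le g_{r,u}.$$
In particular, a nonzero $a_{r,u}$ is at least $4^{-r}$, and its box lies in $\mathbb N_0^2$.

Start from the intensity $ng/N^2$. For $r=1,\dots,r_n=\lceil\theta^{-1}\log_2\log n\rceil$ in turn, remove each nonzero term $na_{r,u}h_{r,u}/N^2$ in $2^r$ equal portions. Each portion has the form $m\tau$, with
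$$M=M_r,\qquad m=n2^{-r}a_{r,u}M_r^2/N^2 .$$
After its removal, the intensity left on $Q_{r,u}$ is at least $n2^{-r}g/N^2\ge m/M_r^2$. Also $\log m=\log n+O(r)$ and $\log M_r=\log N+O(r)$. So Lemma 4 applies, with fixed $\gamma'\in(3/2,\gamma_1)$ and $\gamma''>\gamma_2$. It bounds the cost of the portion by
$$m\{k_n/n+O(r/\log n)\}.$$

The total mass removed is at most $n$. By (A.9), the mass removed at level $r$ is $O(n2^{-\theta r})$. The mass left at the end is $O(n/\log n)$, and it costs at most 3 per unit. Since $\sum_rr2^{-\theta r}<\infty$,
$$E\kappa\{\mathrm{Po}(nP_0^N)\}\le k_n+O(n/\log n).$$

Replacing the Poisson sample size by $n$ changes this expectation by at most $3\sqrt n$. Changing one observation changes $K_n$ by at most 3, so the bounded differences inequality (McDiarmid (1989)) gives
$$P(K_n>EK_n+n/\log n)\le\exp\{-2n/(9\log^2n)\}.$$
The Borel–Cantelli lemma completes both bounds. ∎

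## Appendix B. Proofs of the Remaining Results

**Proof of Lemma 1.** Rank the entries of $\mathbf t$ from the largest down, with ranks $i=0,\dots,n-1$. Regroup (2.1) as $\prod_v(\alpha_v)_{n_v}$ times one factor for each entry. For the entry of rank $i$ and value $t$, that factor is
$$\frac1{\alpha_t+\beta_t+i}\prod_{v<t}\frac{\beta_v+i}{\alpha_v+\beta_v+i}=\frac1{i+1}\exp\Big\{O\Big(\frac1{i+1}\Big)\Big\},$$
because $\sum_{v<N}\alpha_v\le c$. For $n_v>0$, the ratio of $(\alpha_v)_{n_v}$ to $\alpha_v(n_v-1)!$ lies between 1 and $(en)^{\alpha_v}$. This proves (2.2).

Put $r_{-1}=n$. The posterior mean of $F(v,\infty)$ is
$$\prod_{u\le v}\frac{\beta_u+r_u}{\alpha_u+\beta_u+r_{u-1}} .$$
Its second moment is this product times the same product with $\beta_u+1$ in place of $\beta_u$.

Drop the $\alpha_u$ and raise $\beta_u$, or $\beta_u+1$, to $c+1$. Each product then telescopes, and is at most $(r_v+c+1)/n$. If $r_v>0$, replacing $\beta_u$ by 0 shows that the mean is at least
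$$(r_v/n)\,e^{-c/r_v}\ge(r_v-c)/n .$$
The last lower bound is trivial for $r_v=0$. Expanding the square gives (2.3). ∎

**Proof of Proposition 1.** Let $F_1,F_2,F_3$ be subprobability vectors on $\{0,\dots,N-1\}$, with $k$ atoms in total. Multinomial probabilities are at most one, so $\prod_vn_v!/n!\ge\prod_vF_j\{v\}^{n_v}$. Insert this in (2.2) and sum over allocations, to get
$$m_n\ge n^{-O(1)}(cNn)^{-k}\prod_{i=1}^nP_F(Z_i).\tag{B.1}$$
This holds for all $F$ at once, so $F$ may depend on the data. We construct one with $k=o_P(n/\log n)$ that fits well.

*Smoothing.* Fix $\varepsilon\in(0,1)$. There are continuous, strictly positive densities $\tilde f_j$ on $[0,2]$ such that
$$\tilde f(x,y)=\int_0^{x\wedge y}\tilde f_1(t)\tilde f_2(x-t)\tilde f_3(y-t)\,dt$$
satisfies $E\log\{f_0(X,Y)/\tilde f(X,Y)\}\le\varepsilon$.

To see this, convolve the law of each true component with the triangular density on $[0,\sigma]$. Mix the result with the uniform law on $[0,2]$, giving the latter weight $\zeta$. On the unit square,
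$$\tilde f\ge(1-\zeta)^3f_\sigma+(\zeta/2)^3(x\wedge y),$$
where $f_\sigma$ is a convolution of $f_0$ that tends to $f_0$ in $L^1$ as $\sigma\to0$. Since $f_0$ is bounded, $E|\log(X\wedge Y)|<\infty$. Fatou's lemma, along an almost everywhere convergent subsequence, bounds the upper limit of the expectation by $-3\log(1-\zeta)$. Take $\zeta$ small.

*Thinning.* We use a digit construction of the kind familiar from thin additive bases. Let $L=\lceil(N/\log^2n)^{1/3}\rceil$ and $\delta=L^3/N$. Then $\delta\to0$ and $(L^3-1)/N\le8/\log^2n$. Let
$$D_j=\{v\in\mathbb Z:\ \lfloor v/L^{j-1}\rfloor\equiv0 \pmod L\},\qquad j=1,2,3 .$$
Each $D_j$ has period $L^3$ and density $1/L$. For any integers $x,y$, the conditions
$$t\in D_1,\qquad x-t\in D_2,\qquad y-t\in D_3\tag{B.2}$$
determine the last three base-$L$ digits of $t$, one after another. So they select exactly one residue class modulo $L^3$.

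Put
$$F_j\{v\}=(1-\varepsilon)(L/N)\,\tilde f_j(v/N),\qquad v\in D_j,\quad 0\le v<N .$$
The mass of $F_j$ is at most $1-\varepsilon+o(1)$. Call $Z_i=(x,y)$ exceptional if $x\wedge y<L^3-1$. There are $O_P(n/\log^2n)$ exceptional observations. For each of them, add mass $\varepsilon/(2n)$ to $F_1,F_2,F_3$ at $0,x,y$ respectively. For large $n$ the $F_j$ are still subprobabilities, and
$$k=O(N/L)+O_P(n/\log^2n)=O_P\{n/(\log n)^{4/3}\}.$$

*Fit.* An exceptional observation has $P_F(Z_i)\ge(\varepsilon/2n)^3$. Together these observations lower $\sum_i\log\{N^2P_F(Z_i)\}$ by at most $o_P(n)$.

For any other observation, (B.2) shows that $N^2P_F(Z_i)$ is at least $(1-\varepsilon)^3$ times a Riemann sum of step $\delta$, which converges to $\tilde f(X_i,Y_i)$. The sum has at least $(X_i\wedge Y_i)/(2\delta)$ terms. So it is bounded above by a constant, and below by a constant times $X_i\wedge Y_i$. Dominated convergence and the law of large numbers give
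$$\frac1n\sum_i\log\{N^2P_F(Z_i)\}\ge E\log f_0(X,Y)-\varepsilon+3\log(1-\varepsilon)-o_P(1).$$

On the other hand, $\prod_i\{N^2P_0^N(Z_i)/f_0(X_i,Y_i)\}$ has expectation at most one. Hence
$$\frac1n\sum_i\log\{N^2P_0^N(Z_i)\}\le E\log f_0(X,Y)+o_P(1).$$
Combine the two displays with (B.1). Since $k\log(Nn)=o_P(n)$ and $\varepsilon$ is arbitrary, the proposition follows. ∎

**Proof of Theorem 2.** The argument is that of Schwartz (1965). The posterior does not depend on the censoring law, which we may therefore treat as known.

Under $F$, the probability that both observed minima exceed $Nx$ and $Ny$ respectively is
$$S(x,y)\,P(\lfloor NU\rfloor>Nx,\ \lfloor NU'\rfloor>Ny).$$
The second factor converges to $P(U>x,U'>y)>0$. Under $P_0$, the first factor is replaced by $S_0(x,y)+o(1)$. By Hoeffding's inequality, the frequency of this event gives a test of the truth against $\{|S(x,y)-S_0(x,y)|>\varepsilon\}$. Both its error probabilities are at most $e^{-an}$, for some $a>0$ and all large $n$.

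Write the posterior probability of this alternative as a ratio of integrated likelihood ratios. By Fubini's theorem and Markov's inequality, the numerator is at most $e^{-an/2}$ with probability tending to one. The denominator is at least
$$E_0\Big[m_n\Big/\prod_iP_0^N(Z_i)\ \Big|\ \text{censored data}\Big],$$
because censoring acts through a kernel that does not involve $F$. By Proposition 1, this is at least $e^{-an/4}/2$ with probability tending to one. The posterior probability therefore tends to zero. The claim for $\hat S_n$ follows because $S$ is bounded. ∎

**Proof of Proposition 2.** We use a fractional moment, a standard device for the low-temperature phase of disordered systems such as the random energy model of Derrida (1981).

For a sequence $\boldsymbol\xi$ of $n$ triples in $\{0,\dots,N-1\}^3$, let $n_{jv}$ be the multiplicity of $v$ in colour $j$, and set
$$W(\boldsymbol\xi)=N^{-k(\boldsymbol\xi)}\prod_{j,v}n_{jv}!\,.$$
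By (2.2), and since the product of the positive multiplicities in one colour is at most $2^n$, the prior probability of $\boldsymbol\xi$ is $e^{O(n)}(n!)^{-3}W(\boldsymbol\xi)$.

Let $\mathcal B$ be the set of sequences that, in some colour, have more than $wn$ entries in an open interval of length $\eta N$. Let $W_{\mathcal B}$ be the total weight of the allocations in $\mathcal B$. Some allocation has weight at least $N^{-K_n}$, so
$$\Pi[\mathcal B\mid Z_1,\dots,Z_n]\le e^{O(n)}N^{K_n}W_{\mathcal B}.\tag{B.3}$$

Take $s=1-1/\gamma_n\in(1/3,1)$, so that $N^s=N/n$. By Theorem 1, almost surely for large $n$,
$$N^{sK_n}\le e^{O(n)}(N^2/n^3)^n.\tag{B.4}$$
A fixed sequence is an allocation with probability at most $(c/N^2)^n$. As $t\mapsto t^s$ is subadditive,
$$EW_{\mathcal B}^s\le(c/N^2)^n\sum_{\boldsymbol\xi\in\mathcal B}W(\boldsymbol\xi)^s.\tag{B.5}$$

Let $\psi(x)=\sum_{r\ge1}x^r(r!)^{-1/\gamma_2}$, which is finite for all $x$. Group the sequences $\mathbf t$ of one colour according to their multiplicities. For any positive numbers $x_v$,
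$$\sum_{\mathbf t}\ \prod_{v:\,n_v>0}\frac nN\,(n_v!)^sx_v^{n_v}\le n!\prod_{v<N}\Big\{1+\frac nN\psi(x_v)\Big\}\le n^n\exp\Big\{\frac nN\sum_{v<N}\psi(x_v)\Big\}.$$

The set $\mathcal B$ is covered by at most $3N$ choices of a colour and a window of at most $2\eta N$ consecutive integers. For each choice, take $x_v=x\ge1$ in that window and colour, and $x_v=1$ elsewhere. Multiplying the bounds for the three colours gives
$$\sum_{\boldsymbol\xi\in\mathcal B}W(\boldsymbol\xi)^s\le3N\,n^{3n}\exp\big[n\{3\psi(1)+2\eta\psi(x)-w\log x\}\big].\tag{B.6}$$

Almost surely, $W_{\mathcal B}^s\le n^2EW_{\mathcal B}^s$ for large $n$. When (B.3)–(B.6) are combined, the factors $N^{2n}$ and $n^{3n}$ cancel. What remains is
$$\Pi[\mathcal B\mid Z_1,\dots,Z_n]^s\le\exp\big[n\{c_4+2\eta\psi(x)-w\log x\}\big],$$
where $c_4>0$ depends only on $c,\theta,\gamma_1,\gamma_2$. Choose $x=\exp\{(c_4+3)/w\}$ and $\eta(w)=1/\psi(x)$. The right side is then $e^{-n}$. ∎

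**Proof of Theorem 3.** Let $d_{BL}$ be the bounded Lipschitz metric, with all laws on the original time scale. Summation by parts gives
$$d_{BL}(F_j,\hat F_j)\le\frac1N\sum_{v<N}\big|F_j(v/N,\infty)-\hat F_j(v/N,\infty)\big|+2F_j[1,\infty).$$
Apply (2.3), and replace the three components one at a time. Uniformly over allocations,
$$E\big[d_{BL}(P_F,P_{\hat F})\mid\boldsymbol\xi\big]=O(n^{-1/2}).\tag{B.7}$$

(i) Let $\mathcal K$ be the set of additive laws having components on $[0,1]$ that give mass at most $w$ to every open interval of length $\eta(w)$. The restriction on the components is weakly closed, so $\mathcal K$ is compact. By Proposition 2 and (B.7), the posterior probability of every neighbourhood of $\mathcal K$ tends to one almost surely.

Bounded components are identified up to translation, a special case of the theorem of Kotlarski (1967). Indeed, for $r\ge2$ the $r$th cumulant of $A$ is the joint cumulant of $(X,\dots,X,Y)$. The cumulants of $B$ and $C$ follow by subtraction, and bounded laws are determined by their moments. The hypothesis therefore gives $P_0\notin\mathcal K$.

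Uniform convergence of survival functions to $S_0$ implies weak convergence to $P_0$. So, for small $\varepsilon$, the set $\{\|S-S_0\|_\infty\le\varepsilon\}$ is disjoint from a neighbourhood of $\mathcal K$. This proves (i).

(ii) By (B.7), the predictive law is within $O(n^{-1/2})$ of the posterior mean $\bar P_n$ of $P_{\hat F}$. Every $P_{\hat F}$ is supported in $[0,2]^2$, and its mean is $\sum_iZ_i/(nN)$ whatever the allocation. Its covariance is the variance of $\hat F_1$. Hence the covariance of $\bar P_n$ is the posterior mean of that variance.

By Proposition 2, with posterior probability tending to one, $\hat F_1$ puts at least half its mass at distance at least $\eta(1/2)/2$ from its mean. Its variance is then at least $c_0$. Covariance is weakly continuous on laws supported in $[0,2]^2$, which gives the first assertion.

Finally, if $\|\hat S_n-S_0\|_\infty\to0$ along a subsequence, then $P_0$ is a limit point of the predictive laws. Its covariance is then at least $c_0$. ∎

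## References

Bulla, P., Muliere, P. and Walker, S. (2007). Bayesian nonparametric estimation of a bivariate survival function. *Statist. Sinica* **17**, 427-444.

Dabrowska, D. M. (1988). Kaplan-Meier estimate on the plane. *Ann. Statist.* **16**, 1475-1489.

de Boor, C., Höllig, K. and Riemenschneider, S. (1993). *Box Splines*. Springer, New York.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* **24**, 2613-2626.

Diaconis, P. and Freedman, D. (1986). On inconsistent Bayes estimates of location. *Ann. Statist.* **14**, 68-87.

Ertefaie, A., Li, Y. and van der Laan, M. J. (2026). Nonparametric estimation of the bivariate survival function under right censoring. arXiv:2612.23427.

Ghosh, J. K., Hjort, N. L., Messan, C. and Ramamoorthi, R. V. (2006). Bayesian bivariate survival estimation. *J. Statist. Plann. Inference* **136**, 2297-2308. Also arXiv:2604.11819.

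Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* **20**, 69-76.

Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* **150**, 663-690.

Linero, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, 148-188. Cambridge University Press, Cambridge.

Morse, M. and Hedlund, G. A. (1940). Symbolic dynamics II. Sturmian trajectories. *Amer. J. Math.* **62**, 1-42.

Pruitt, R. C. (1988). An inconsistent Bayes estimate in bivariate survival curve analysis. Preprint 529, University of Minnesota.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**, 10-26.

Souto Arias, L. A. and Cirillo, P. (2021). Joint and survivor annuity valuation with a bivariate reinforced urn process. *Insurance Math. Econom.* **99**, 174-189.

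van der Laan, M. J. (1996). Efficient estimation in the bivariate censoring model and repairing NPMLE. *Ann. Statist.* **24**, 596-627.

Walker, S. and Muliere, P. (1997). Beta-Stacy processes and a generalization of the Pólya-urn scheme. *Ann. Statist.* **25**, 1762-1780.
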